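# How Much of DP-SGD's Normalization Leak Can Be Repaired after Training? Nearly Matching Bounds in the Gradient-Query Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Common implementations of DP-SGD divide the noisy gradient sum by a number $K$ computed from the private dataset size. Wang, Cui, Cui and Yuan showed that the resulting privacy guarantee degrades with the model dimension. Future runs can use a public normalizer. We ask what can be done for a model that has been trained but not yet released.

A *repair* reads the complete log of a $T$-round run and makes $k$ more rounds of gradient queries. Let $\kappa$ bound the rate at which clipped gradients change when the model's displacement is rescaled, and let $\Delta$ be the change in $K$ caused by one record. Rescaling a checkpoint and redoing the last $k$ rounds gives a dimension-free guarantee. For large $K$, its leak through the dataset size is at most that of Gaussian DP with parameter $\kappa\Delta\sqrt{T-k-1}/\sigma$, up to a vanishing error.

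Our main result is a nearly matching lower bound. For large $K$ and dimension at least a constant times $K^2$, we construct non-convex losses on which no repair that reliably improves on the initial model can beat the parameter $\kappa\Delta\sqrt{T-k-4}/\sigma$, up to arbitrarily small errors. Without a bound on $\kappa$, even $T-5$ rounds can leave essentially no privacy.

## 1 Introduction

DP-SGD [1] is the standard way to train a model with differential privacy (DP). Each round samples records with probability $q$, sums their clipped gradients and adds Gaussian noise. Accountants analyze this step as the Subsampled Gaussian Mechanism (SGM).

**Normalized DP-SGD and its leak.** Wang et al. [2] study implementations that go on to divide the noisy sum by $Nq$ (EASGM) or by $\lfloor Nq\rfloor$ (FEASGM), where $N$ is the dataset size. The noise level then depends on $N$, and an adversary who sees many coordinates can measure it. Their guarantees tend to zero as the dimension grows, and their audits of Opacus-based code find violations of the SGM guarantee.

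**Models that are already trained.** That analysis concerns the mechanism as implemented. The owner of an unreleased model has more options: rescale it, add noise, prune it, fine-tune it, or restart from a checkpoint. These operations may use the private data, including $N$. Retraining with a public normalizer removes the leak at the cost of a second run. To our knowledge, no earlier work determines how much a cheaper procedure can remove.

**Our contributions.** We answer this question in the gradient-query model, up to three rounds of training.

**A dimension-free repair.** We introduce the *radial modulus* $\kappa$ of a loss. It is at most $1/4$ for logistic regression with unit-norm features and zero initialization. For finite $\kappa$, rescaling one checkpoint gives a guarantee that does not depend on the dimension and holds for every added record (Theorem 3.3).

**A lower bound for all repairs.** For large $K$ and dimension of order $K^2$, we construct non-convex losses of modulus at most $\kappa$ on which this repair is nearly optimal (Theorem 3.4). The bound has the same leading constant, at every false positive rate. It applies to repairs that improve on the initial model with high probability, even if they know $N$, every batch and every noise vector.

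**Retraining can be unavoidable.** If $\kappa$ is unrestricted, such a repair can fail to provide any meaningful privacy with as many as $T-5$ rounds (Corollary 3.5).

## 2 Preliminary

| Symbol | Description |
|---|---|
| $D,D'$ | Neighboring datasets of sizes $N$ and $N+1$ |
| $K,\ K'=K+\Delta$ | Their normalizers |
| $n,\ T,\ \eta$ | Dimension, training rounds, learning rate |
| $q,\ \sigma$ | Sampling ratio, noise multiplier |
| $k,\ M$ | Query rounds of a repair, query points per round |
| $\kappa$ | Radial modulus |

*Table 1: Notation.*

### 2.1 Differential Privacy

We use $f$-DP [3]. The trade-off function $\mathsf T(P,Q)(\alpha)$ is the least type II error of a test of $P$ against $Q$ whose type I error is at most $\alpha$. Trade-off functions are convex and non-increasing, and we extend them by $0$ for $\alpha>1$. A mechanism is $f$-DP if its trade-off function is at least $f$ on every ordered pair of add/remove neighbors.

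Gaussian DP with parameter $\mu$ corresponds to $G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$, where $\Phi$ is the standard normal distribution function. An $(\varepsilon,\delta)$-DP mechanism has trade-off function at least $\max\{0,1-\delta-e^\varepsilon\alpha\}$.

**Lemma 2.1 (Composition [3]).** *Suppose that, for every common history, the conditional laws of the $t$-th terms of two finite random sequences have trade-off function at least $G_{\mu_t}$. Then the sequences, and any common post-processing of them, have trade-off function at least $G_\mu$ with $\mu^2=\sum_t\mu_t^2$.*

### 2.2 Normalized DP-SGD

We take the clipping threshold to be $1$. Record $i$ has a loss $\ell_i$ on $\mathbb R^n$ and clipped gradient $\bar g_i=\nabla\ell_i/\max\{1,\|\nabla\ell_i\|\}$. The values $\theta_0,\eta,q,\sigma,T$ are public. Training with normalizer $K$ computes
$$Y_t=\sum_{i\in B_t}\bar g_i(\theta_t)+\sigma Z_t,\qquad \theta_{t+1}=\theta_t-\frac{\eta}{K}Y_t\qquad(0\le t<T),$$
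where $B_t$ is a Poisson sample and $Z_t\sim\mathcal N(0,I_n)$. We write $\mathcal M_K(D)=\theta_T$ and assume $Nq\ge1$.

EASGM has $K=Nq$, so $\Delta=q$. FEASGM has $K=\lfloor Nq\rfloor$, so $\Delta=1$ when the floor jumps and $\Delta=0$ otherwise. We write $f_{\rm SGM}$ for any valid $f$-DP guarantee of $T$ adaptively chosen SGM queries.

### 2.3 Repairs

The *training log* contains the hyperparameters, dataset size, normalizer, batches, noise vectors and iterates. It also contains every record's loss value and gradient at every iterate.

**Definition 2.2 (Repair).** A *$(k,M)$-repair* is a randomized algorithm that receives the log, makes $k$ adaptive rounds of queries, and outputs a model. In each round it chooses up to $M$ points of $\mathbb R^n$ and learns every record's loss value and gradient there. Its computation is otherwise unrestricted.

We write $\mathcal R(D)$ for the result of training on $D$ and then applying the repair $\mathcal R$. Only this result is released.

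## 3 Privacy Analysis of Repairs

**Analytical setting.** A *null record* has loss identically zero. Under a fixed normalizer, adding a null record leaves the law of training unchanged. Such a pair of datasets therefore isolates the leak caused by normalization. Our guarantee covers all added records, and our lower bound uses a null record.

**Definition 3.1 (Radial modulus).** A loss has *radial modulus* at most $\kappa$ if, for all $v\in\mathbb R^n$ and $c>0$,
$$\|\bar g(\theta_0+cv)-\bar g(\theta_0+v)\|\le\kappa\,|\log c|.$$

**Lemma 3.2.** *The radial modulus is at most:*

1. $\sup_\theta\|\nabla^2\ell(\theta)(\theta-\theta_0)\|$ *for a $C^2$ loss;*
2. $1+\|\nabla\ell(\theta_0)\|$ *for a quadratic loss, whatever its curvature;*
3. $\|x\|/4$ *for the logistic loss $\log(1+e^{-\langle x,\theta\rangle})$ with $\theta_0=0$.*

The proof is in Appendix A.1.

### 3.1 Analysis Roadmap

**Step 1: Remove the scale.** Multiplying the displacement by $K$ recovers the unnormalized noisy sums. The normalizer then matters only through the points at which gradients were evaluated. The radial modulus bounds this effect.

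**Step 2: Turn the remaining leak into a choice of path.** We design a loss that uses this effect almost fully. Training itself tests $D$ against $D'$ and then follows one of two hidden paths to a global minimum.

**Step 3: Hide the other path.** The log says nothing about the path that was not taken, and $k$ rounds are too few to reach its end. Any useful repaired model therefore reveals the outcome of the test.

### 3.2 Privacy Guarantee of Rescale-and-Rewind

Fix a public normalizer $\widetilde K>0$ and $0\le k<T$. The $(k,1)$-repair $\mathcal R_k$ replaces the checkpoint $\theta_{T-k}$ by
$$\theta_0+\frac{K}{\widetilde K}\,(\theta_{T-k}-\theta_0),$$
where $K$ is the normalizer that was actually used. It then runs $k$ fresh rounds with normalizer $\widetilde K$. For $k=0$ it needs no gradients.

**Theorem 3.3.** *Suppose every record of $D$ has radial modulus at most $\kappa$, and let $D'$ add one record. For any $\bar B>0$, put*
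$$\tau=T\Pr[\mathrm{Bin}(N,q)>\bar B],\qquad \mu(c)=\frac{\kappa\bar B\,|\log c|\sqrt{T-k-1}}{\sigma},\qquad \mu_+=\mu(K'/K).$$

1. *For any added record,*
$$\mathsf T(\mathcal R_k(D),\mathcal R_k(D'))(\alpha)\ge f_{\rm SGM}\big(1-G_{\mu_+}(\alpha)+\tau\big),$$
$$\mathsf T(\mathcal R_k(D'),\mathcal R_k(D))(\alpha)\ge G_{\mu_+}\big(1-f_{\rm SGM}(\alpha)\big)-\tau.$$
2. *For a null record, both trade-off functions are at least $G_{\mu_+}-\tau$.*
3. *Every set $E$ of models satisfies*
$$\Pr[\mathcal R_k(D)\in E]\le 1-G_{\mu(\widetilde K/K)}\big(\Pr[\mathcal M_{\widetilde K}(D)\in E]\big)+\tau.$$

The proof is in Appendix A.2.

Part 3 is a utility guarantee: outcomes that are sufficiently rare under correct training remain rare after repair. If no public estimate of $K$ is available, $\widetilde K$ can come from an $\varepsilon$-DP count, whose cost composes with the theorem.

Take $\bar B=Nq+(Nq)^{2/3}$. A Chernoff bound gives $\tau\le T\exp(-(Nq)^{1/3}/3)$. As $K\to\infty$ with $T,k,\kappa,\Delta,\sigma$ fixed,
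$$\tau\to0,\qquad \mu_+\to\frac{\kappa\Delta}{\sigma}\sqrt{T-k-1}.\tag{1}$$

### 3.3 Lower Bound for All Repairs

**Theorem 3.4.** *Fix $\eta,\sigma,\kappa>0$, $\Delta\in(0,1]$, $\alpha,\gamma\in(0,1)$, and integers $k,J\ge0$, $M\ge1$ and $T\ge k+J+5$. Put*
$$\mu_-=\frac{\kappa\Delta}{\sigma}\sqrt{T-k-J-4}.$$
*There are constants $K_*,c_*$, depending only on these parameters, for which the following holds. Let $K\ge K_*$, $|K-Nq|\le1$, $K'=K+\Delta$, $n\ge c_*K^2$ and $\theta_0=0$.*

*There is a family $\mathcal F$ of $C^\infty$, $1$-Lipschitz losses with radial modulus at most $\kappa$, with $\ell(0)=0$, and with a common minimum value $-\Gamma<0$. For $\ell\in\mathcal F$, let $D$ consist of $N$ records with loss $\ell$, and let $D'$ add a null record. Then:*

1. *On either dataset, training ends at a global minimum with probability at least $1-\gamma$.*
2. *Let $\mathcal R$ be a $(k,M)$-repair that, for every $\ell\in\mathcal F$ and on both datasets, outputs a model with $\ell<0$ with probability at least $1-\beta$. If a trade-off function $f$ satisfies $\mathsf T(\mathcal R(D),\mathcal R(D'))\ge f$ for every $\ell\in\mathcal F$, then*
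$$f(\alpha+\beta+\gamma)\le G_{\mu_-}(\alpha)+\beta+\gamma.$$
3. *The family can be chosen with $\Gamma$ bounded below by a positive constant independent of $K$. Alternatively, if $J\ge J_0$ for some $J_0=O(\log(T/\gamma)+\log\log(3M))$, it can be chosen with $\Gamma=\Theta(K^{-2})$ and $\|\nabla^2\ell\|\le c_0/\eta$, where $c_0$ is an absolute constant.*

Section 4 gives the construction, and Appendices A.3–A.6 give the proof. The parameter $J$ serves only to obtain the Hessian bound. Otherwise we take $J=0$.

The success requirement in part 2 can be met. By Theorem 3.3(3), the repair $\mathcal R_k$ with the constant $\widetilde K=K$ meets it with $\beta=1-G_{\mu_+}(\gamma)+o(1)$. This tends to zero as $K\to\infty$ and then $\gamma\to0$. In that limit, $\mathcal R_k$ achieves (1), and no equally reliable repair improves on it by more than three rounds.

**Corollary 3.5.** *Fix $\eta,\sigma,\Delta,\gamma,M$ as above and $0\le k\le T-5$. For all large $K$ and $n\ge c_*K^2$, there is a family of $C^\infty$, $1$-Lipschitz losses satisfying part 1 of Theorem 3.4 with the following property. If a $(k,M)$-repair meets the success requirement of part 2 and its release is $(\varepsilon,\delta)$-DP, then*
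$$\delta\ge1-(1+e^\varepsilon)(\beta+2\gamma).$$

The proof is in Appendix A.6.

### 3.4 Comparison with SGM

Without repair, even zero losses give $\theta_T\sim\mathcal N(\theta_0,T\eta^2\sigma^2K^{-2}I_n)$. By the argument of [2], the trade-off function then tends to zero as $n\to\infty$ whenever $K\ne K'$.

After repair, if $f_{\rm SGM}=G_{\mu_0}$ and we neglect $\tau$, Theorem 3.3 gives $G_{\mu_0+\mu_+}$. For a sense of scale, the central limit approximation of Bu et al. [4] is $\mu_0\approx q\sqrt{T(e^{1/\sigma^2}-1)}\ge q\sqrt T/\sigma$.

**EASGM vs. SGM.** Here $\Delta=q$. In this approximation, rescaling alone gives a Gaussian parameter at most $1+\kappa$ times the SGM parameter.

**FEASGM vs. SGM.** At a jump, $\Delta=1$. The remaining leak is $1/q$ times larger and gains nothing from subsampling. Theorem 3.4 shows that this is unavoidable in the worst case.

### 3.5 Takeaways

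For a bounded radial modulus, the dependence on dimension can be removed without any gradient queries. In the worst case, what remains shrinks only as $\sqrt{T-k}$. For large $T$, halving its Gaussian parameter takes about three quarters of a new training run.

## 4 Hard Losses and Distinguisher

**Units.** Let $b=0$ denote $D$ and $b=1$ denote $D'$, with normalizers $K_0=K$ and $K_1=K'$. Put $h=\log(K'/K)$, so that $Kh\le\Delta$ and $Kh\to\Delta$ as $K\to\infty$. Set
$$\nu=\eta\sigma/K,\qquad z=\theta/\nu,\qquad \ell(\theta)=(\nu^2/\eta)\,F(z).$$
When clipping is inactive, training becomes
$$z_{t+1}=z_t-a_t\nabla F(z_t)-e^{-bh}Z_t,\tag{2}$$
where $a_t$ is the number of sampled non-null records divided by $K_b$.

**Parameters.** Define
$$m=k+1,\quad W=T-k-J-2,\quad \iota=\frac1{12T},\quad \mu_1=\frac{\kappa\Delta}{\sigma},\quad \mu'=(1-4\iota)\mu_1,$$
$$V=W+1+\frac{1-4^{-J}}3,\quad x_*=\sqrt V\,\Phi^{-1}(1-\alpha),\quad g=\frac{2^J\gamma}{10},$$
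$$d'=\lceil512\log(4T^2M/\gamma)\rceil,\quad \lambda_0=16\sqrt{Td'}.$$
The proofs choose four more constants in this order: a large $\Lambda\ge\mu_1$, a small $c_1\in(0,1]$, a large $L$, and a large $K_*$. Let $d=\lceil L/h^2\rceil$, and let $\lambda$ be any number in $[\lambda_0,c_1/h]$.

**Coordinates.** The vector $z$ contains a block $u\in\mathbb R^d$, a scalar $x$, and blocks $w_j^r\in\mathbb R^{d'}$ for $r\in\{0,1\}$ and $1\le j\le m$. This uses $O(K^2)$ coordinates, and the loss ignores any others. The family $\mathcal F$ is indexed by unit vectors $v_j^r\in\mathbb R^{d'}$. We call $v_1^r,\dots,v_m^r$ *path $r$*.

**Building blocks.** Fix $C^\infty$ functions with these properties:

- $\xi:\mathbb R\to[0,1]$ equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$.
- $\varphi:\mathbb R\to[0,1]$ equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$.
- $\chi:\mathbb R\to[0,\mu']$ equals $\mu'$ on $(-\infty,-1+\iota]$ and $0$ on $[-\iota,\infty)$, with $|\chi'|\le\mu'/(1-3\iota)\le(1-\iota)\mu_1$.

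Let $A(x)=\int_0^x\xi(y/\Lambda)\,dy$ and $P(w)=\xi(\|w\|/2)\,w$. Then $P(w)=w$ for $\|w\|\le2$, and $\|P\|\le4$ everywhere. The first two derivatives of $P$ are bounded by absolute constants. For $1\le j\le m$, define
$$p_j^r=\lambda_0\langle v_j^r,P(w_j^r/\lambda_0)\rangle,\qquad y_j^r=\langle v_j^r,P(w_j^r/\lambda)\rangle,\qquad \pi_j^r=\varphi(y_j^r).$$
The gate $\pi_j^r$ opens once the model has taken step $j$ of path $r$. The entry gates are
$$\pi_0^1=\varphi\big((x-x_*)/g\big),\qquad\pi_0^0=\varphi\big((x_*-x)/g\big).$$

The block $u$ will receive only noise, so its length indicates both the round and the normalizer. Put
$$s=\log(\|u\|/\sqrt d),\qquad s_t=\tfrac12\log t,\qquad \zeta_t(s)=\xi\big(16T(s-s_t)\big)\qquad(1\le t\le T).$$
Since $s_{t+1}-s_t\ge1/(2T)$, the functions $\zeta_t$ have disjoint supports.

**The loss.** Each round has its own term.

| Stage | Rounds | $F_t$ |
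|---|---|---|
| Read the normalizer | $1\le t\le W$ | $-A(x)\,\chi((s-s_t)/h)$ |
| Amplify | $W<t\le W+J$ | $-\tfrac12(x-x_*)^2\,\xi((x-x_*)/\Lambda)$ |
| Follow a path | $t=W+J+j$, $1\le j\le m$ | $-\lambda(\pi_{j-1}^0p_j^0+\pi_{j-1}^1p_j^1)$ |
| Reward | $t=T$ | $-\lambda^2\big(1-(1-\pi_m^0)(1-\pi_m^1)\big)$ |

Note that $W+J+m=T-1$. The constant $\bar c=2\Lambda\mu_1+2\Lambda^2+8\lambda\lambda_0$ bounds $|F_t|$ for $t<T$. Set
$$F=\zeta_T(s)F_T+\sum_{t=1}^{T-1}\zeta_t(s)(F_t+\bar c),$$
with $F=0$ at $u=0$. This function vanishes for small $u$, so it is $C^\infty$. It satisfies $F\ge-\lambda^2$ and
$$F(z)<0\ \Longrightarrow\ y_m^0>1/4\ \text{ or }\ y_m^1>1/4.\tag{3}$$

**Distinguisher design.** The adversary guesses $D'$ exactly when the released model has $y_m^1>1/4$. Three lemmas analyze this test, for the constants chosen as above.

**Lemma 4.1 (Regularity).** *Every $\ell\in\mathcal F$ is $1$-Lipschitz and has radial modulus at most $\kappa$. If $\lambda=\lambda_0\le g$, then $\|\nabla^2\ell\|\le c_0/\eta$.*

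**Lemma 4.2 (Training).** *Under each hypothesis there are an event $\mathcal G$ and a bit $r_*$, both determined by the batches and noise alone, such that*
$$\Pr\nolimits_b[\mathcal G]\ge1-\frac\gamma2,\qquad \Pr\nolimits_0[r_*=1]\le\alpha+\frac\gamma4,\qquad \Pr\nolimits_1[r_*=0]\le G_{\mu_-}(\alpha)+\frac\gamma4.$$
*On $\mathcal G$, we have $F(z_T)=-\lambda^2$, and the log does not depend on path $1-r_*$.*

**Lemma 4.3 (Hiding).** *Draw all $v_j^r$ independently and uniformly from the unit sphere. Conditionally on $\mathcal G$, the output of any $(k,M)$-repair has $y_m^{1-r_*}<1/4$ with probability at least $1-\gamma/4$.*

The proofs are in Appendices A.3–A.5.

## 5 Related Work

**Normalization in DP-SGD.** Lebeda et al. [5] raised the problem of a size-dependent normalizer, and Cebere et al. [6] detected it in Opacus. Wang et al. [2], the closest work, derived its dependence on dimension. Our block $u$ uses their observation that the noise level reveals the normalizer. Kulesza et al. [7] study mean estimation with a private dataset size, and Feldman et al. [8] mask batch counts during training. Both design the mechanism before it runs, whereas a repair starts from a completed run.

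**Rewinding and unlearning.** Mu and Klabjan [9] restart from a checkpoint to obtain certified unlearning, and the rewinding in $\mathcal R_k$ is the same operation. Van Waerebeke et al. [10] compare the cost of unlearning with that of retraining for strongly convex losses. Those works remove the influence of specified records. Our hard instance has no record gradient to remove, because the added record is null.

**Hard losses.** Annamalai [11] designed a non-convex loss that stores information about earlier iterates in the final one. Our reading stage follows that idea. Hidden directions that are revealed one round at a time come from oracle lower bounds in optimization [12–14]. We let the normalizer select between two such chains, and we calibrate the selection to match Theorem 3.3.

## 6 Conclusion and Limitations

For large normalizers and high dimension, we determined to within three rounds how much of the worst-case normalization leak a gradient-query repair can remove. The results have the following limitations.

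**Artificial losses and asymptotic constants.** The hard losses are non-convex, and we have not optimized $K_*$ or $c_*$. We obtain a non-vanishing loss gap and an $O(1/\eta)$ Hessian bound separately, not together. The convex case is open, and we do not bound $\kappa$ for neural networks.

**Query access.** The lower bound does not cover a repair that inspects the description of the loss.

**Scope of tightness.** The bounds match for a null added record. We do not claim that Theorem 3.3(1) is the best way to combine this leak with the SGM leak. Division by the realized batch size (ASGM) is not covered.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.2

It suffices to bound the speed of $\bar g(\theta_0+cv)$ as a function of $\log c$. Clipping is $1$-Lipschitz, which gives part 1.

For a quadratic loss, the gradient along the ray is $y=y_0+cw$ for a fixed vector $w$, where $y_0=\nabla\ell(\theta_0)$. Its speed is $\|cw\|\le\|y\|+\|y_0\|$. The local Lipschitz constant of clipping at $y$ is at most $\min\{1,1/\|y\|\}$. The product is at most $1+\|y_0\|$, which gives part 2.

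For the logistic loss, put $r=\langle x,\theta\rangle$. Then
$$\|\nabla^2\ell(\theta)\theta\|=\frac{\|x\|\,|r|}{4\cosh^2(r/2)}\le\frac{\|x\|\,|r|}{4+r^2}\le\frac{\|x\|}4.\qquad\blacksquare$$

### A.2 Proof of Theorem 3.3

For a constant $Q>0$, let $\mathcal H_Q$ run $T-k$ rounds with normalizer $Q$, multiply the displacement by $Q/\widetilde K$, and run $k$ rounds with normalizer $\widetilde K$. In law,
$$\mathcal R_k(D)=\mathcal H_K(D),\qquad\mathcal R_k(D')=\mathcal H_{K'}(D'),\qquad\mathcal M_{\widetilde K}(D)=\mathcal H_{\widetilde K}(D).$$
We first show that, for all $Q,Q'>0$,
$$\mathsf T(\mathcal H_Q(D),\mathcal H_{Q'}(D))\ge G_{\mu(Q'/Q)}-\tau.\tag{4}$$

Condition on the first $T-k$ batches, and suppose that each has size at most $\bar B$. Write $S_t=Y_0+\dots+Y_{t-1}$. For $t<T-k$, given the earlier sums, $Y_t$ is Gaussian with covariance $\sigma^2I$ and mean $\sum_{i\in B_t}\bar g_i(\theta_0-\eta S_t/Q)$.

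Replacing $Q$ by $Q'$ moves this mean by at most $\kappa\bar B|\log(Q'/Q)|$, and does not move it when $t=0$. The rescaled checkpoint is $\theta_0-\eta S_{T-k}/\widetilde K$ in both runs, so the rest of the procedure is a common post-processing. Lemma 2.1 gives the conditional bound $G_{\mu(Q'/Q)}$.

The conditional errors of any test therefore satisfy
$$\beta_B\ge G_{\mu(Q'/Q)}(\alpha_B)-\mathbf 1\{\text{some batch exceeds }\bar B\}.$$
Averaging over the batches and using convexity proves (4).

Part 3 is (4) with $(Q,Q')=(\widetilde K,K)$, applied to the test that rejects on $E$. Part 2 follows because $\mathcal H_{K'}(D')$ and $\mathcal H_{K'}(D)$ have the same law when the added record is null.

For part 1, note that $\mathcal H_{K'}$, with $K'$ held constant, is a post-processing of $T$ adaptive SGM queries. It is therefore $f_{\rm SGM}$-DP. Suppose a test rejects $\mathcal H_K(D)$ with probability at most $\alpha$. By (4), it rejects $\mathcal H_{K'}(D)$ with probability at most $1-G_{\mu_+}(\alpha)+\tau$. Its type II error on $\mathcal H_{K'}(D')$ is then at least $f_{\rm SGM}(1-G_{\mu_+}(\alpha)+\tau)$. Making the two comparisons in the opposite order gives the second inequality. $\blacksquare$

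### A.3 Proof of Lemma 4.1

Here $O(\cdot)$ hides constants that depend on the parameters of Theorem 3.4 and on $\Lambda$. They do not depend on $K,\lambda,c_1,L$ or the paths.

Write $F(z)=H(s,\omega)$, where $\omega$ collects $x$ and the blocks $w_j^r$. Subscripts $s$ denote partial derivatives. Every factor depending on $\omega$ is bounded and has a compactly supported gradient in its own block. For $j\ge1$, the gate $\pi_j^r$ is a fixed function of $w_j^r/\lambda$, so
$$\|\nabla\pi_j^r\|,\ \|(\nabla^2\pi_j^r)w_j^r\|=O(1/\lambda),\qquad |\langle\nabla\pi_j^r,w_j^r\rangle|=O(1).$$
The corresponding quantities for all other such factors are $O(1)$. A derivative in $s$ contributes $O(1/h)$ on $\chi$ and $O(1)$ on $\zeta_t$. Since $1\le\lambda\le1/h$, the product rule gives
$$\|\nabla_\omega H\|,\ \|(\nabla_\omega^2H)\omega\|=O(\lambda),\qquad |H_s|,\ |H_{ss}|,\ |\langle\nabla_\omega H_s,\omega\rangle|=O(h^{-2}),$$
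$$\|\nabla_\omega H_s\|\le(1-\iota)\mu_1/h+O(\lambda).$$
The leading term in the last bound comes from $\zeta_tA'\chi'/h$, using $|\zeta_t|,|A'|\le1$.

On the support of $F$ we have $s\ge-1/8$, so $\|u\|\ge\sqrt L/(2h)$. Also $\nabla_uF=H_s\,u/\|u\|^2$. Differentiating $\nabla F(cz)$ at $c=1$ gives
$$\nabla^2F(z)z=\Big(\big(H_{ss}-H_s+\langle\nabla_\omega H_s,\omega\rangle\big)\frac{u}{\|u\|^2},\ \ \nabla_\omega H_s+(\nabla_\omega^2H)\omega\Big).$$
Using $\lambda\le c_1/h$, we obtain
$$h\|\nabla^2F(z)z\|\le(1-\iota)\mu_1+O(c_1+L^{-1/2}),\qquad h\|\nabla F\|=O(c_1+L^{-1/2}).$$
Choose $c_1$ small and $L$ large so that these bounds are at most $(1-\iota/2)\mu_1$ and $\Delta/(2\sigma)$, respectively.

Now $\nabla\ell=(\sigma/K)\nabla F$ and $\nabla^2\ell(\theta)\theta=(\sigma/K)\nabla^2F(z)z$. Since $Kh\to\Delta$, for large $K$ we get $\|\nabla\ell\|\le1$ and $\|\nabla^2\ell(\theta)\theta\|\le\kappa$. Lemma 3.2 gives the bound on the modulus.

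Finally, suppose $\lambda=\lambda_0\le g$. Then $\|\nabla_\omega^2H\|$ is bounded by an absolute constant in each stage:

- In the reading stage, $|A''\chi|\le\|\xi'\|_\infty\mu_1/\Lambda\le\|\xi'\|_\infty$.
- The amplifying term is $\Lambda^2$ times a fixed compactly supported function of $(x-x_*)/\Lambda$.
- The other terms are $\lambda_0^2$ times functions of $w_j^r/\lambda_0$ and $(x-x_*)/g$ whose second derivatives are bounded by absolute constants.

The mixed block of $\nabla^2F$ has norm at most $\|\nabla_\omega H_s\|/\|u\|=O(L^{-1/2})$. The $uu$ block has norm at most $(|H_{ss}|+|H_s|)/\|u\|^2=O(1/L)$. Both are at most $1$ for large $L$. The claim follows from $\nabla^2\ell=\nabla^2F/\eta$. $\blacksquare$

### A.4 Proof of Lemma 4.2

**The bit.** Let $Z_t^x$ be the $x$-coordinate of $Z_t$. Define an auxiliary sequence by $\hat x_0=0$ and
$$\hat x_{t+1}=\hat x_t-e^{-bh}Z_t^x+a_t\cdot\begin{cases}0,&t=0,\\ b\mu',&1\le t\le W,\\ \hat x_t-x_*,&W<t\le W+J.\end{cases}$$
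Put $X=2^{-J}(\hat x_{W+J+1}-x_*)$ and $r_*=\mathbf 1\{X>0\}$.

The number of sampled non-null records has mean within $2$ of $K_b$ and variance at most $K+1$. Hence $a_t\to1$ in probability as $K\to\infty$, uniformly in $N$ and $q$. Also $h\to0$. So $X$ converges in law to
$$b\mu'W-x_*-\sum_{t=0}^WZ_t^x-\sum_{i=1}^J2^{-i}Z_{W+i}^x\ \sim\ \mathcal N(b\mu'W-x_*,\,V).$$
It follows that $\Pr_0[r_*=1]\to\alpha$ and $\Pr_1[r_*=0]\to G_{\mu'W/\sqrt V}(\alpha)$. Since $V\le W+4/3$ and $8\iota W\le2/3$,
$$\frac{(\mu'W)^2}{V}\ge(1-8\iota)\,\mu_1^2\,(W-4/3)\ge\mu_1^2(W-2)=\mu_-^2.$$
This proves both bounds on $r_*$ for large $K$.

**The event.** Let $\mathcal G$ be the intersection of the following events.

- **(E1)** $a_t\in[3/4,3/2]$ for all $t$.
- **(E2)** For $1\le t\le T$, the $u$-block $U_t$ of $\sum_{i<t}Z_i$ satisfies $|\log(\|U_t\|/\sqrt{dt})|<\iota h$.
- **(E3)** For $t\le T$, every $w$-block of $\sum_{i<t}Z_i$ has norm at most $\lambda_0/8$.
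- **(E4)** $|\hat x_t|<\Lambda$ and $|\hat x_t-x_*|<\Lambda$ for $t\le W+J$.
- **(E5)** $|X|>\gamma/10$.

Event (E1) fails with probability $o(1)$.

For (E2), the variable $\|U_t\|^2/(dt)$ has mean $1$ and variance $2/d$. If it lies strictly within $\iota h\le1/2$ of $1$, the required inequality holds. By Chebyshev's inequality, (E2) fails with probability at most $2T/(L\iota^2)$, which is at most $\gamma/10$ for large $L$.

A standard Gaussian vector in $\mathbb R^{d'}$ has norm above $2\sqrt{d'}$ with probability at most $e^{-d'/2}$. So (E3) fails with probability at most $2T^2e^{-d'/2}\le\gamma/10$.

On (E1), each $|\hat x_t|$ is at most a fixed multiple of $1+\max_i|Z_i^x|$. We can therefore choose $\Lambda$, independently of $K,c_1,L$, so that the probability that (E1) holds and (E4) fails is at most $\gamma/10$.

The limiting density of $X$ is below $1/2$, so (E5) fails with probability at most $\gamma/10+o(1)$. In total, $\Pr_b[\mathcal G]\ge1-\gamma/2$ for large $K$.

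**The trajectory.** Clipping is inactive by Lemma 4.1, so (2) applies. We follow it on $\mathcal G$ by induction on $t$. The gradient at $z_0=0$ is zero.

Suppose $u$ has received only noise before time $t\ge1$. Then (E2) gives $|(s-s_t)/h+b|<\iota$. For large $K$, this implies that near $z_t$ we have $\zeta_t=1$, every other $\zeta_{t'}=0$, and $\chi((s-s_t)/h)=b\mu'$. Thus $\nabla_uF(z_t)=0$, and $u$ again receives only noise.

In the reading and amplifying stages, (E4) shows that $-\partial_xF$ equals $b\mu'$ and $x_t-x_*$, respectively. Hence $x_t=\hat x_t$ through time $W+J+1$, and up to that time the $w$-blocks receive only noise. By (E5), $|x_{W+J+1}-x_*|>g$. So near $z_{W+J+1}$ we have $\pi_0^{r_*}=1$ and $\pi_0^{1-r_*}=0$.

Now let $t=W+J+j$ with $1\le j\le m$, and suppose $\pi_{j-1}^{r_*}=1$ and $\pi_{j-1}^{1-r_*}=0$ near $z_t$. The block $w_j^{r_*}$ has received only noise, so by (E3),
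$$F=\bar c-\lambda\langle v_j^{r_*},w_j^{r_*}\rangle\quad\text{near }z_t.$$
The only gradient update adds $a_t\lambda v_j^{r_*}$ to this block. At time $t+1$, (E1) and (E3) give $\|w_j^{r_*}\|/\lambda\le13/8<2$ and $y_j^{r_*}\ge5/8$. The block $w_j^{1-r_*}$ still contains only noise, so $|y_j^{1-r_*}|\le1/8$. Thus $\pi_j^{r_*}=1$ and $\pi_j^{1-r_*}=0$ near $z_{t+1}$.

At time $T$ this gives $F=-\lambda^2$ near $z_T$. None of these local expressions for $F$ involves path $1-r_*$, so the log does not depend on that path. $\blacksquare$

### A.5 Proof of Lemma 4.3

Condition on batches and noise in $\mathcal G$, on path $r_*$, and on the repair's random coins. By Lemma 4.2, this fixes the log. The vectors $v_j:=v_j^{1-r_*}$ remain independent and uniform.

For $i\ge1$, let $F^{(i)}$ be $F$ with $\pi_j^{1-r_*}$ replaced by $0$ for every $j\ge i$. This function does not involve $v_{i+1},\dots,v_m$. It agrees with $F$ near any point at which $y_j^{1-r_*}<1/4$ for all $j\ge i$.

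Simulate the repair, answering round $i$ with $F^{(i)}$. Treat its output as a single query in round $k+1=m$. The points chosen in round $i$ are then independent of $v_j$ for every $j\ge i$.

For a uniform unit vector $v\in\mathbb R^{d'}$ and a fixed unit vector $e$, the spherical cap bound [15, Lemma 2.2] gives $\Pr[\langle v,e\rangle\ge1/16]\le\exp(-d'/512)$. Since $\|P\|\le4$, each point of round $i$ and each $j\ge i$ satisfy
$$\Pr[y_j^{1-r_*}\ge1/4]\le\exp(-d'/512)\le\frac{\gamma}{4T^2M}.$$
There are at most $(kM+1)m\le T^2M$ such pairs. With probability at least $1-\gamma/4$, none of these events occurs. In that case, induction on the rounds shows that the real and simulated executions coincide, and the output has $y_m^{1-r_*}<1/4$. $\blacksquare$

### A.6 Proof of Theorem 3.4 and Corollary 3.5

Lemma 4.1 gives the regularity of $\mathcal F$. Lemma 4.2 gives part 1, with $\Gamma=\nu^2\lambda^2/\eta=\eta\sigma^2\lambda^2/K^2$.

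For part 2, draw the paths uniformly. Suppose that $\mathcal G$ holds, that the conclusion of Lemma 4.3 holds, and that the repair's output has negative loss. Then $y_m^{1-r_*}<1/4$, so (3) forces $y_m^{r_*}>1/4$. The distinguisher therefore outputs $r_*$. Under either hypothesis, these conditions fail with total probability at most $\beta+3\gamma/4$.

Let $\alpha_\ell$ and $\beta_\ell$ be the distinguisher's errors for a fixed $\ell$. By Lemma 4.2,
$$\mathbb E\,\alpha_\ell\le\alpha+\beta+\gamma,\qquad\mathbb E\,\beta_\ell\le G_{\mu_-}(\alpha)+\beta+\gamma.$$
We have $\beta_\ell\ge f(\alpha_\ell)$ for every $\ell$. Monotonicity and Jensen's inequality give
$$f(\alpha+\beta+\gamma)\le f(\mathbb E\,\alpha_\ell)\le\mathbb E f(\alpha_\ell)\le G_{\mu_-}(\alpha)+\beta+\gamma.$$

For part 3, the choice $\lambda=c_1/h$ gives $\Gamma\ge\eta\sigma^2c_1^2/\Delta^2$. Alternatively, take $\lambda=\lambda_0$ and $J_0=\lceil\log_2(10\lambda_0/\gamma)\rceil$. Then $\Gamma=\Theta(K^{-2})$. For $J\ge J_0$ we have $g\ge\lambda_0$, and Lemma 4.1 bounds the Hessian.

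For Corollary 3.5, take $J=0$ and $\alpha=\gamma$, and choose $\kappa$ so large that $G_{\mu_-}(\gamma)\le\gamma$. Part 2, applied to $f(a)=\max\{0,1-\delta-e^\varepsilon a\}$, gives $1-\delta-e^\varepsilon(\beta+2\gamma)\le\beta+2\gamma$. $\blacksquare$
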